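# On Principal Component Analysis with Heavy-Tailed Noise in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a low-rank signal from noise that need not have a mean or a variance, and whose coordinates are independent only in an unknown basis. A sample has the form $f+A\xi$. Here $f$ is an arbitrary bounded random vector in an unknown $r$-dimensional subspace of $\mathbb R^d$, and $A$ is an unknown invertible matrix. We give an algorithm that learns, from noisy samples alone, a nonlinear projection recovering $f$ on all but an $\varepsilon$ fraction of points. Its error is an absolute constant times a quantile-type radius of the noise, with no dependence on the dimension, the variances or the condition number of $A$. Neither incoherence nor non-Gaussianity is assumed. The running time is polynomial in $d$, $1/\varepsilon$ and the numerical range of the instance.

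For Cauchy noise the error is $O(r^2/\varepsilon)$, whereas linear maps can be forced to err by $\sqrt d$. For sparse noise we obtain robust principal component analysis with an unknown dictionary. We also show that the quantile level we use is optimal up to a factor $O(r)$.

## 1. Introduction

Many generative models describe a data point as a low-dimensional signal plus high-dimensional noise. The signal $f$ lies in an unknown subspace $V\subseteq\mathbb R^d$ of dimension at most $r$. It may take finitely many values, as in a mixture model, or vary continuously, as in factor analysis. We see only noisy points and want the signal of each. If the noise has variance at most $\sigma^2$ in every direction, principal component analysis (PCA) recovers the signal with mean squared error $O(r\sigma^2)$. This bound is free of $d$, asks nothing of the shape of the signal, and does not refer to a coordinate system. It underlies the spectral algorithms for mixtures [19].

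Dasgupta, Hopcroft, Kleinberg and Sandler [10] showed that mixtures of product distributions can be learned without moments. They observed that orthogonal projection breaks down in that setting, and asked what should replace it. There are now good answers when the noise acts on the given coordinates. Chaudhuri and Rao [7] cluster heavy-tailed product mixtures by embedding each coordinate separately. Robust PCA removes sparse [6] or heavy-tailed [4, 11] entrywise errors from an incoherent or entrywise bounded low-rank matrix. Kong, Qiao and Sen [15] avoid incoherence for Gaussian signals, and Mardani, Mateos and Giannakis [17] allow errors that are sparse in a known dictionary. The Fourier method of Kalavasis et al. [14] learns certain heavy-tailed mixtures when the noise law is known.

An unknown basis is the subject of dictionary learning [5, 18] and independent component analysis [12]. The closest result there is that of Anderson, Goyal, Nandi and Rademacher [1]. They learn $A$ from samples of $A\xi$ when the sources are non-Gaussian and either have a moment of order above one or are mixed orthogonally. These guarantees do not allow a large signal of arbitrary distribution to be added to the data.

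**The Present Work: Noise in an Arbitrary Basis.** We consider samples
$$X=f+A\xi ,$$
where $\xi$ is independent of $f$ and has independent symmetric coordinates, called *sources*. The matrix $A$ is invertible, and we call the directions of its columns the *axes*. The matrix, the subspace and all the distributions are unknown. The noise could be, for example, the output of an unknown linear filter driven by heavy-tailed shocks. Three questions arise.

- Can $f$ be recovered with error independent of the dimension and the variances?
- Must the signal or the basis satisfy a nondegeneracy condition?
- Can the recovery be done in polynomial time?

The two lines of work above cannot simply be composed. Removing the noise requires the basis, and learning the basis requires removing the signal. Moreover, $A$ is not identifiable: some sources may be Gaussian, and the signal may imitate others. We show that dimension-free recovery is nevertheless possible in polynomial time.

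**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_Y$ for the orthogonal projection onto $Y$. For an index set $I$, $x_I$ is a subvector, $B_I$ is a set of columns, and $\mathbb R^I$ is the space of vectors supported on $I$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. We compute with real numbers, and ignore the exponentially small errors of numerical linear algebra and convex programming.

**Noise Conditions.** The median radius of [10] is too weak in an unknown basis, as Section 4 shows. We use a radius taken at a smaller level.

**Definition 1** *A real random variable $x$ has* $q$-radius at most $s$ *if $\mathbf E\min(x^2/s^2,1)\le q$. An instance has* radius $\rho$ at level $q$ *if every $\xi_j$ has $q$-radius at most $1$ and $\|A\|\le\rho$. It has* range $L\ge2$ *if, in addition, $\|A^{-1}\|\le L/\rho$, $\|f\|\le L\rho$ always, and for all $j$,*
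$$\Pr[|\xi_j|>L]\le q/d,\qquad \mathbf E\log(1+|\xi_j|)\le L .$$

Every random variable has a finite $q$-radius, so the condition on the sources is only a normalization. The $q$-radius is at most $\sigma/\sqrt q$ if $\mathbf Ex^2\le\sigma^2$. It is at most $R\sqrt{2/q}$ if $\Pr[|x|>R]\le q/2$, whatever happens beyond $R$. The range affects only the running time. We will often use the fact that, for any random vector $x$,
$$\Pr[\|x\|>1]\le\sum_j\mathbf E\min(x_j^2,1).\tag{1}$$

**Overview of Results.** Suppose the instance has radius $\rho$ at level $q=c\varepsilon/r^2$, and range $L$. Our main result, Theorem 3.4, is that in time $\mathrm{poly}(d,L,1/\varepsilon)$ one can learn a map $\Phi$ such that a fresh sample satisfies
$$\Pr\big[\|\Phi(X)-f\|>C\rho\big]\le\varepsilon .$$
Thus $\rho$ plays the part that the largest standard deviation plays for PCA. For tails of order $t^{-p}$ with $0<p<2$, the error is $O(\|A\|(r^2/\varepsilon)^{1/p})$. If each source is zero except with probability $q$, the error can be made arbitrarily small, even though a sample may contain about $qd$ gross errors in unknown directions. Conversely, no error bound is possible at level $2\varepsilon/r$, and the sample size must grow polynomially with $L$.

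The idea is to learn only the part of the basis that matters. A source whose variance is much larger than its radius allows must be strongly non-Gaussian. Such sources appear in a substitute for the fourth cumulant tensor, built from the characteristic function. The signal adds an arbitrary tensor supported on $V$, and we show that this can hide only $O(r)$ of them. We then estimate almost all of these sources in each sample by robust regression, and subtract them. A linear projection removes the remaining noise.

Several ingredients have precedents. The logarithm of the characteristic function is used for source separation in [12, 20]. Simultaneous diagonalization of the moments of a semidefinite relaxation comes from [16]. Predicting a coordinate from two disjoint sets of other coordinates goes back to Anderson and Rubin [2]. Random partitions of the coordinates are used in [8, 10], and we analyze ours by the leverage argument of [9].

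## 2. Projection with known axes

We first solve the problem to which Section 3 reduces the general one. The axes are known, and the signal subspace is known apart from a few coordinates. The scales of the sources are unknown.

Put $N=dL/q$. We are given a subspace $W\subseteq\mathbb R^n$ of dimension at most $m$, where $n\le d$ and $mq$ is below a small absolute constant. We are also given samples of
$$y=w+b+\zeta+z,\tag{2}$$
whose terms satisfy the following conditions.

- The vector $w$ lies in $W$, and $b$ is supported on a fixed unknown set $I$ with $|I|\le m$.
- The vector $\zeta$ is independent of $b$ and has independent symmetric coordinates. Each $\zeta_j$ has $q$-radius at most an unknown $\ell_j\in[0,1]$, where $\ell_j=0$ means $\zeta_j=0$.
- $\Pr[\|z\|>N^{-3}]\le2q$.

The first lemma is the barycentric spanner construction of Awerbuch and Kleinberg [3], applied to coordinate functionals.

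**Lemma 2.1** *Given a subspace $W$ and a set $S$ of coordinates, one can find in polynomial time a* pivot set *$J\subseteq S$ and coefficients $|c_{jl}|\le2$ with the following properties. The map $w\mapsto w_J$ takes $W$ onto $\mathbb R^J$, so $|J|\le\dim W$. Also $w_j=\sum_{l\in J}c_{jl}w_l$ for all $w\in W$ and $j\in S$.*

Pivot sets let us cancel $w$ while involving few sources. We use this to find the scales. Put
$$\mu_j(s)=\mathbf E\min\big((\zeta_j+b_j)^2/s^2,\,1\big).$$

**Lemma 2.2** *In time $\mathrm{poly}(N)$, with probability $0.99$, one can find scales $\rho_j\in[1/(2d),8]$ and a set $\mathcal G_0$ omitting $O(m^2)$ coordinates such that:*

*(a) if $j\notin I$ or $\rho_j<8$, then $\mu_j(\rho_j)\le220q$;*

*(b) if $j\in\mathcal G_0\setminus I$, then $\rho_j\le\max(\ell_j,1/d)$.*

*Proof.* Start with all $\rho_j=8$, so that (a) holds. In each round, rescale coordinate $j$ of $W$ by $1/\rho_j$. Compute pivot sets $J_1,\dots,J_{4m+2}$ for the rescaled subspace, each for the coordinates not in the earlier sets. Let $\mathcal G_0$ consist of the coordinates in none of them. For $j\in\mathcal G_0$ define
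$$y_j^{(i)}=\frac{y_j}{\rho_j}-\sum_{l\in J_i}c^{(i)}_{jl}\frac{y_l}{\rho_l},\qquad
\Gamma_{ji}=\mathbf E\big[\sin(s y_j^{(2i-1)})\sin(s y_j^{(2i)})\big],$$
where $s$ is uniform on $[0,1]$. Estimate $\Gamma_{j1},\dots,\Gamma_{j,2m+1}$ to within $q/2$ from fresh samples, and take their median. If some $j\in\mathcal G_0$ has $\rho_j>1/d$ and median at most $6q$, halve $\rho_j$ and begin a new round. Otherwise stop. There are $O(d\log 2d)$ rounds, so all estimates can be made accurate with probability $0.99$.

Suppose (a) holds at the start of a round. At least $m+1$ of the pairs $(J_{2i-1},J_{2i})$ avoid $I$. For such a pair, apart from the contribution of $z$, the two variables are $\eta-p$ and $\eta-p'$. Here $\eta=(\zeta_j+b_j)/\rho_j$, while $p$ and $p'$ are combinations of the $\zeta_l/\rho_l$ over the two pivot sets. These three variables are independent, and $p,p'$ are symmetric. For fixed $s$, therefore,
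$$\mathbf E[\sin s(\eta-p)\,\sin s(\eta-p')]=\mathbf E[\sin^2s\eta]\;\mathbf E[\cos sp]\;\mathbf E[\cos sp'].$$
By (a), each cosine factor is at least $1-440mq\ge0.9$. The average of $\sin^2s\eta$ over $s$ is $\frac12(1-\frac{\sin2\eta}{2\eta})$, which lies between $\frac14\min(\eta^2,1)$ and $\min(\eta^2,1)$.

The term $z$ changes $\Gamma_{ji}$ by at most $4q+8d^{3/2}N^{-3}\le4.5q$. Hence the median lies in
$$[\,\mu_j(\rho_j)/5-5q,\ \ \mu_j(\rho_j)+5q\,].$$
A scale is thus halved only if $\mu_j(\rho_j)\le55q$. Halving multiplies $\mu_j$ by at most four, so (a) persists. At termination, any $j\in\mathcal G_0\setminus I$ with $\rho_j>1/d$ has $\mu_j(\rho_j)>q$, which forces $\rho_j<\ell_j$. ■

Once the scales are known we use Huber's loss [13], a relative of the $L_1$ rule of [10]. Let $\mathrm{clip}(t)$ be the point of $[-10,10]$ nearest to $t$, and let $\mathcal L$ be its antiderivative.

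**Lemma 2.3** *Let $x=w+\chi+e$, where $w$ lies in a subspace $W$ of dimension at most $m$. Suppose $\chi$ has independent symmetric coordinates of $q'$-radius at most $1$. Let $\hat w\in W$ minimize $\sum_j\mathcal L(x_j-\hat w_j)$ to within an additive $1$. Then $\|\hat w-w\|\le9$, except with probability $104mq'+\Pr[\|e\|>2]$.*

*Proof.* Let $S=\{j:|\chi_j|>1\}$. Then
$$\mathbf E\sum_{j\in S}(P_W)_{jj}\le mq',\qquad \mathbf E\|P_W\,\mathrm{clip}(\chi)\|^2\le100mq' .$$
Outside the stated failure probability, the first quantity is at most $1/4$, the second is at most $1$, and $\|e\|\le2$.

Take $v\in W$ with $\|v\|=8$. Then $\|v_S\|^2\le16$. For $j\notin S$, neither $\chi_j$ nor $\chi_j-v_j$ is clipped. Since clipping is monotone and $1$-Lipschitz,
$$\langle v,\mathrm{clip}(\chi+e-v)\rangle\le\langle v,\mathrm{clip}(\chi)\rangle+\|v\|\|e\|-\|v_{S^c}\|^2\le8+16-48 .$$
So the objective increases with slope at least $3$ along every ray from $w$, at distance $8$. Convexity gives the claim. ■

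Errors will be measured after mapping back to the original space by a known matrix $B$.

**Theorem 2.4** *In the model (2), suppose we are given a matrix $B$ with unit columns and $\|B\,\mathrm{diag}(\ell)\|\le2$. In time $\mathrm{poly}(N)$, with probability $0.98$, one can find a set $\mathcal G$ omitting $O(m^2)$ coordinates and a polynomial-time map $\hat\zeta:\mathbb R^n\to\mathbb R^{\mathcal G}$ with the following property. Except with probability $O(mq)$, a fresh sample satisfies*
$$\|B_{\mathcal G}(\hat\zeta(y)-\zeta_{\mathcal G})\|\le44,\qquad\|B_{\mathcal G}b_{\mathcal G}\|\le4 .$$

*Proof.* Apply Lemma 2.2 and start with $\mathcal G=\mathcal G_0$. Let $M$ have columns $\rho_jB_j$ for $j\in\mathcal G$. While $\|M\|>4$, take a top right singular unit vector $v$ and delete one index from $\mathcal G$, choosing $j$ with probability $v_j^2$.

By (b), the columns outside $I$ form a matrix of norm at most $\sqrt5$. Since $v=M^{\mathsf T}u/\|M\|$ for a unit vector $u$, we have $\|v_{I^c}\|^2\le5/16$. Each deletion therefore hits $I$ with probability at least $1/2$. The expected number of deletions is at most $2m$, and with probability $0.99$ there are at most $200m$.

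At the end $\rho_j\le4$ on $\mathcal G$, so (a) applies to every $j\in\mathcal G$. The variables $b_j+\zeta_j$ and $b_j-\zeta_j$ have the same law, and one of them is always at least $\max(|b_j|,|\zeta_j|)$ in absolute value. Hence $b_j/\rho_j$ and $\zeta_j/\rho_j$ both have $440q$-radius at most $1$.

Restrict (2) to $\mathcal G$ and divide coordinate $j$ by $\rho_j$. By (1) and the assumption on $z$, the rescaled $b$ and $z$ each have norm at most $1$, except with probability $O(mq)$. Apply Lemma 2.3 with $e$ equal to their sum, and put $\hat\zeta_j=y_j-\rho_j\hat w_j$. The rescaled error of $\hat\zeta$ is at most $9+2$. Both claims follow from $\|M\|\le4$. ■

**Linear vs. nonlinear: an example.** A nonlinear step cannot be avoided, by the reasoning of [10, Lemma 2.4]. Let the noise have independent standard Cauchy coordinates, and let $f=\pm(1,\dots,1)$ with a fair sign. The component of any linear estimate along $(1,\dots,1)$ has the form $\langle v,X\rangle$. Its signal part is at most $\|v\|_1$ in absolute value, and its noise part is Cauchy with scale $\|v\|_1$. With probability at least $1/4$ it fails to have the sign of $f$, and then the error is at least $\sqrt d$. Our algorithm has error $O(1/\varepsilon)$ on this instance and on every rotation of it.

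## 3. Algorithm for learning the projection

Rescale so that $\rho=1$. Multiply each sample by an independent fair sign. This makes $f$ symmetric, and it preserves the law of $\xi$ and its independence from $f$. A failure probability for signed samples at most doubles for the original ones.

Write the columns of $A$ as $a_j=\ell_ju_j$, with $\|u_j\|=1$ and $1/L\le\ell_j\le1$. The matrix $U$ with columns $u_j$ satisfies $\sigma_{\min}(U)\ge1/L$. Let $\Sigma=\mathbf Eff^{\mathsf T}$.

The algorithm uses four accuracy parameters,
$$\omega=N^{-C_1},\qquad\tau=N^{-C_2},\qquad\nu=N^{-C_3},\qquad\delta=N^{-C_4}.$$
Each $C_i$ is an absolute constant, sufficiently large in terms of the earlier ones. We write $O^*(x)$ for a quantity of norm at most $N^Cx$, where $C$ does not depend on the $C_i$. The constant $c$ in $q=c\varepsilon/r^2$ is chosen last, so $N$ may be assumed large.

**Algorithm 1**

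*Input:* Samples of $X$, and $r,\varepsilon,L$.

*Output:* A map $\Phi:\mathbb R^d\to\mathbb R^d$.

*Description:*

1. Compute the tensor $\hat T$ and the matrix $\hat H$ of Lemma 3.1. Put $H=\hat H+\omega I$.
2. Extract from $\hat T$ the $d\times n$ matrix $B$ of approximate axes given by Lemma 3.2.
3. Put $F=(B^{\mathsf T}H^{-1}B)^{-1}B^{\mathsf T}H^{-1}$ and $\Pi=I-BF$.
4. Partition the $n$ column indices uniformly at random into $\mathcal P_1$ and $\mathcal P_2$. Let $W\subseteq\mathbb R^n$ be spanned by the top $4r$ left and right singular vectors of the $\mathcal P_1\times\mathcal P_2$ block of $FHF^{\mathsf T}$, padded with zeros.
5. Apply Theorem 2.4 to $y=FX$, with $m=1600r$, to obtain $\mathcal G$ and $\hat\zeta$.
6. Let $Y$ be spanned by $BW$, the columns of $B$ outside $\mathcal G$, and the top $7r$ eigenvectors of $\Pi H\Pi^{\mathsf T}$. Return
$$\Phi(x)=P_Y\big(x-B_{\mathcal G}\hat\zeta(Fx)\big).$$

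If fewer singular vectors or eigenvectors exist than are requested, we take all of them. If $B$ is empty, then $\Pi=I$ and steps 4 and 5 are skipped.

### 3.1. Algorithm analysis

**Cumulants without moments.** Let $v_j=\mathbf E\min(\xi_j^2,(\tau\ell_j)^{-2})$. Call source $j$ *heavy* if $v_j>2q$, and *light* otherwise.

**Lemma 3.1** *In time $\mathrm{poly}(N)$, with probability $0.99$, one can compute symmetric $\hat T$ and $\hat H$ such that*
$$\Big\|\hat T-\sum_j\kappa_ju_j^{\otimes4}-T_V\Big\|_F\le\delta,\qquad
\hat H=\sum_j\sigma_j^2a_ja_j^{\mathsf T}+\Sigma+O^*(\tau^2).$$
*Here $T_V\in V^{\otimes4}$ is symmetric, $v_j/3\le\sigma_j^2\le4v_j$, and $\kappa_j\ge(\tau/N)^4$ for every heavy $j$.*

*Proof.* Let $\phi$, $\phi_0$ and $\phi_j$ be the characteristic functions of $X$, $f$ and $\xi_j$. All are real. For $0\le j\le d$ put $\beta_j=1-\phi_j$ and $\psi_j=-\log\max(\phi_j,1/e)$. Considering $\beta_j\le1/2$ and $\beta_j>1/2$ separately gives
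$$\beta_j/2\le\psi_j\le2\beta_j,\qquad|\psi_j-\beta_j|\le8\beta_j^2.\tag{3}$$
Define the bounded function
$$\Psi(\theta)=\psi_0(\theta)+\sum_{j\ge1}\psi_j(\langle a_j,\theta\rangle).$$
If $\|\theta\|\le\sqrt\tau$, the corresponding $\beta_j$ sum to at most $(d+1)L^2\tau+2q\le1/2$. On this ball, therefore, $\phi\ge1/2$ and $\Psi=-\log\phi$. So $\Psi$ can be estimated there from samples.

Let $g\sim\mathcal N(0,I)$, and let $\mathrm{He}_k(g)$ be the Hermite tensor of order $k$. For $k=2,4$ set
$$\mathcal T_k=\int_{\tau_0}^{\tau}\mathbf E[\Psi(tg)\,\mathrm{He}_k(g)]\,\frac{dt}t ,$$
where $\log(1/\tau_0)$ is a sufficiently large polynomial in $N$. The event $\|g\|>\tau^{-1/2}$ contributes an exponentially small amount. Sampling $g$ and $\log t$ thus estimates $\mathcal T_k$ to any inverse polynomial accuracy. Let $\hat T$ and $\hat H$ be estimates of $-\mathcal T_4$ and $2\tau^{-2}\mathcal T_2$.

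For a bounded function $G$, the tensor $\mathbf E[G(g)\mathrm{He}_k(g)]$ is the $k$th derivative at zero of $x\mapsto\mathbf EG(x+g)$. If $G$ depends only on the projection to a subspace, this tensor is supported on that subspace. Hence $\psi_0$ contributes an element of $V^{\otimes k}$, and $\psi_j$ contributes a multiple of $u_j^{\otimes k}$.

To compute the multiples, let $\gamma\sim\mathcal N(0,1)$. For any polynomial $p$, differentiating the Gaussian density gives
$$t\frac d{dt}\mathbf E[\psi_j(t\gamma)p(\gamma)]=\mathbf E\big[\psi_j(t\gamma)\big((\gamma^2-1)p(\gamma)-\gamma p'(\gamma)\big)\big].$$
The choices $p=1$ and $p=\gamma^2-3$ produce the Hermite polynomials of degrees $2$ and $4$ on the right. So both integrals can be evaluated at their endpoints.

Write $M_k(t)=\mathbf E\min(|t\xi_j|^k,1)$, and note that $\beta_j(t\gamma)\le(2+\gamma^2)M_2(t)$. The lower endpoint contributes $O(M_2(\tau_0))=O(\tau_0+L/\log(1/\tau_0))$, which we absorb in the error. With $t=\tau\ell_j$, the upper endpoint gives
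$$\sigma_j^2=2t^{-2}\,\mathbf E\psi_j(t\gamma),\qquad\kappa_j=\mathbf E[\psi_j(t\gamma)(3-\gamma^2)].$$
Now $\mathbf E\beta_j(t\gamma)=\mathbf E(1-e^{-t^2\xi_j^2/2})$ lies between $M_2/3$ and $M_2=t^2v_j$. With (3), this gives the bounds on $\sigma_j^2$.

For $\kappa_j$ we use
$$\mathbf E[(1-\cos x\gamma)(3-\gamma^2)]=2-(2+x^2)e^{-x^2/2}=\int_0^{|x|}s^3e^{-s^2/2}ds\ge\tfrac17\min(x^4,1).$$
Together with (3), this yields $\kappa_j\ge M_4/7-CM_2^2$. If $j$ is heavy, the event $|\xi_j|\le1$ contributes at most $qt^2\le M_2/2$ to $M_2$. Its complement has probability at most $q$, so Cauchy–Schwarz gives $M_2/2\le\sqrt{qM_4}$. Since $q$ is small,
$$\kappa_j\ge\Big(\frac1{28q}-C\Big)M_2^2\ge q^2t^4\ge(\tau/N)^4 .$$

Finally, (3) and $\|f\|\le L$ give $\psi_0(\theta)=\frac12\theta^{\mathsf T}\Sigma\theta+O(L^4\|\theta\|^4)$ for all $\theta$. Its contribution to $2\tau^{-2}\mathcal T_2$ is therefore $\Sigma+O^*(\tau^2)$. ■

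**Finding the heavy axes.** The next lemma is proved in Appendix A. It assumes nothing about the position of $V$ relative to the axes.

**Lemma 3.2** *Let $U$ be a square matrix with unit columns $u_j$ and $\sigma_{\min}(U)\ge1/L$. Let $\dim V\le r$, let $T_V\in V^{\otimes4}$ be symmetric, and let $0<\kappa,\nu<1/(100dL)$. Suppose the symmetric tensor $\hat T$ is within $\delta\le(\kappa\nu)^C$ of $\sum_j\kappa_ju_j^{\otimes4}+T_V$ in Frobenius norm. In polynomial time, with probability $0.99$, one can find a matrix $B$ with unit columns such that:*

*(a) its columns are independent, with $\sigma_{\min}(B)\ge1/(8L\sqrt d)$;*

*(b) all but $3r$ columns are within $\nu$ of vectors $\pm u_j$, for distinct $j$;*

*(c) all but $6r$ of the indices with $|\kappa_j|\ge\kappa$ occur in (b).*

We apply it with $\kappa=(\tau/N)^4$. Let $\mathcal A$ be the set of indices occurring in (b), and label the corresponding columns by them. Changing the signs of $a_j$ and $\xi_j$ together, we may assume $\|B_j-u_j\|\le\nu$. The other columns are *spurious* and get new labels.

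**Analysis: Reduction to known axes.** Let $\bar\xi_j=\xi_j\mathbf 1[|\xi_j|\le L]$. Then $\xi=\bar\xi$ except with probability $q$, and $\mathbf E\bar\xi_j^2\le v_j$. The part of a sample not carried by the axes found is
$$h=f+\sum_{j\notin\mathcal A}a_j\bar\xi_j .$$
For $j\in\mathcal A$ put $\zeta_j=\ell_j\bar\xi_j$, and let $D$ be diagonal with $D_{jj}=\sigma_j^2\ell_j^2\le4\tau^{-2}$. On spurious columns set $\zeta_j=\ell_j=D_{jj}=0$. Then
$$K:=H-BDB^{\mathsf T}=\sum_{j\notin\mathcal A}\sigma_j^2a_ja_j^{\mathsf T}+\Sigma+\Delta,\qquad\tfrac\omega2I\preceq\Delta\preceq2\omega I,\tag{4}$$
because $\Delta=\omega I+O^*(\tau^2+\nu/\tau^2)$. In particular, $H$ is positive definite and $\mathbf Ehh^{\mathsf T}\preceq3K$.

Step 3 gives $FB=I$, $\Pi B=0$ and $FH\Pi^{\mathsf T}=0$. It follows that $FK\Pi^{\mathsf T}=0$. With $S=FKF^{\mathsf T}$ we obtain
$$FHF^{\mathsf T}=D+S,\qquad\Pi H\Pi^{\mathsf T}=\Pi K\Pi^{\mathsf T},\qquad K=BSB^{\mathsf T}+\Pi K\Pi^{\mathsf T}.\tag{5}$$

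**Lemma 3.3** *With probability $0.99$ over the partition, there is a set $I$ with $|I|\le m$ and a decomposition $Fh=w+b+z_0$, linear in $h$, such that $w\in W$, $b\in\mathbb R^I$ and $\Pr[\|z_0\|>N^{-4}]\le q$. In that case $y=FX$ and $B$ satisfy the hypotheses of Theorem 2.4.*

*Proof.* We first show that $S$ is nearly of low rank. Let $\Theta$ be the space of vectors orthogonal to $V$ and to all $a_j$ with $j\notin\mathcal A$. Its dimension is at least $|\mathcal A|-r\ge n-4r$. For $\theta\in\Theta$, (4) gives $\theta^{\mathsf T}K\theta\le2\omega\|\theta\|^2$, while
$$\|B^{\mathsf T}\theta\|\ge\|U^{\mathsf T}\theta\|-\sqrt d\,\nu\|\theta\|\ge\|\theta\|/(2L).$$
Since $BSB^{\mathsf T}\preceq K$, at most $4r$ eigenvalues of $S$ exceed $8L^2\omega$. Thus $S=S_0+S_1$, where $S_0\succeq0$ has rank at most $4r$ and $S_1=O^*(\omega)$.

The block used in step 4 is a block of $S$, because $D$ is diagonal. Its singular values after the first $4r$ are therefore $O^*(\omega)$. If $x\perp W$ is supported in one part of the partition and $x'$ in the other, then
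$$|x^{\mathsf T}S_0x'|=O^*(\omega)\|x\|\|x'\|.\tag{6}$$

Let $E$ be the range of $S_0$, and define
$$\lambda_j=\sup_{v\in E}\frac{v_j^2}{\|v_{\mathcal P_2\cup\{j\}}\|^2},$$
with $0/0=0$. For $j\in\mathcal P_2$, these numbers are the diagonal entries of the projection onto $\{v_{\mathcal P_2}:v\in E\}$. So they sum to at most $4r$. Each $\lambda_j$ is independent of the side containing $j$, and hence $\mathbf E\sum_{j\in\mathcal P_1}\lambda_j\le4r$.

Let $I$ consist of the $j\in\mathcal P_1$ with $\lambda_j>1/2$, together with the analogous indices in $\mathcal P_2$. Then $\mathbf E|I|\le16r$, so $|I|\le m$ with probability $0.99$.

Suppose $x\perp W$ is supported on $\mathcal P_1\setminus I$. Every $v\in E$ satisfies $|\langle x,v\rangle|\le\sqrt d\,\|x\|\|v_{\mathcal P_2}\|$. So there is an $x'$ supported on $\mathcal P_2$ with $\|x'\|\le\sqrt d\,\|x\|$ and $x-x'\perp E$. By (6),
$$x^{\mathsf T}S_0x=x^{\mathsf T}S_0x'=O^*(\omega)\|x\|^2 .$$
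The same holds with the parts exchanged. Since $W$ splits along the partition, the form $S$ is $O^*(\omega)$ on all of $(W+\mathbb R^I)^\perp$.

Let $z_0$ be the projection of $Fh$ onto that space, and split the remainder linearly as $w+b$. We have $\mathbf E(Fh)(Fh)^{\mathsf T}\preceq3S$, so $\mathbf E\|z_0\|^2=O^*(\omega)$. Markov's inequality gives the bound on $z_0$.

Lastly, $\frac\omega2FF^{\mathsf T}\preceq S$ and $\|S\|\le\|K\|/\sigma_{\min}(B)^2=O^*(\tau^{-2})$. Hence $Fu_j$ is within $O^*(\nu/(\tau\sqrt\omega))$ of the $j$th coordinate vector for $j\in\mathcal A$. When $\xi=\bar\xi$, it follows that $\|FX-Fh-\zeta\|\le N^{-4}$. This gives (2), and $\zeta$ is independent of $b$ because it is independent of $h$. Also $\|B\,\mathrm{diag}(\ell)\|\le\|A\|+\sqrt d\,\nu\le2$. ■

**Analysis: The final projection.** We can now prove the main theorem.

**Theorem 3.4** *There are absolute constants $c,C>0$ with the following property. Let $1\le r\le d$ and $0<\varepsilon<1$. Let $X=f+A\xi$, where $f$ lies in a subspace of dimension at most $r$, $A$ is invertible, and $\xi$ is independent of $f$ with independent symmetric coordinates. Suppose the instance has radius $\rho$ at level $q=c\varepsilon/r^2$, and range $L$.*

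*Given $r,\varepsilon,\rho,L$, Algorithm 1 uses $\mathrm{poly}(d,L,1/\varepsilon)$ samples and time. With probability at least $0.9$, it returns a polynomial-time computable map $\Phi$ such that*
$$\Pr\big[\|\Phi(X)-f\|>C\rho\big]\le\varepsilon .$$

*Proof.* The conclusions of Lemmas 3.1–3.3 and Theorem 2.4 all hold with probability at least $0.95$. Fix such an outcome. Say that an event holds *typically* if a fresh sample violates it with probability $O(r^2q)$.

Let $\mathcal J$ be a fixed set of sources of which $O(r^2)$ are heavy, and let $Z$ be a fixed subspace of dimension $O(r^2)$. We claim that typically
$$\Big\|P_Z\sum_{j\in\mathcal J}a_j\bar\xi_j\Big\|\le2.\tag{7}$$
The heavy sources typically contribute at most $1$, by (1) and $\|A\|\le1$. The light sources have total covariance at most $2qI$. Their projection therefore has mean square $O(r^2q)$, and Markov's inequality proves the claim.

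By Theorem 2.4, typically
$$X-B_{\mathcal G}\hat\zeta(FX)=f+\sum_{j\notin\mathcal A\cap\mathcal G}a_j\bar\xi_j+O(1).$$
The sum includes $O(r^2)$ heavy sources, and $\dim Y=O(r^2)$. By (7), typically $\Phi(X)=P_Yf+O(1)$.

It remains to bound $f-P_Yf$. This equals $P_Zf$, where $Z=(I-P_Y)V$ has dimension at most $r$ and is orthogonal to $Y$. By (7), typically $P_Zf=P_Zh+O(1)$. Now write
$$h=BFh+\Pi h=Bw+Bb+Bz_0+\Pi h .$$
The first term lies in $Y$. So does the second, apart from $B_{\mathcal G}b_{\mathcal G}$, which typically has norm at most $4$. The third typically has norm at most $1$.

For the fourth term, consider (4). The light sources and $\Delta$ contribute at most $9qI$ to $K$, and the other terms have total rank at most $7r$. By (5), $\Pi H\Pi^{\mathsf T}\preceq K$, so the form $\Pi H\Pi^{\mathsf T}$ is at most $9q$ on unit vectors orthogonal to $Y$. Hence $\mathbf E\|P_Z\Pi h\|^2\le27rq$, and typically $\|P_Z\Pi h\|\le1$.

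Thus $\|\Phi(X)-f\|=O(1)$ except with probability $O(r^2q)$. For small $c$ this probability is at most $\varepsilon/2$. Removing the random sign and restoring $\rho$ completes the proof. ■

### 3.2. Power laws and sparse errors

**Corollary 3.5** *Let $X=f+A\xi$ be as above, without normalizing the sources. The following errors are achieved on all but an $\varepsilon$ fraction of points.*

*(a) Suppose $\Pr[|\xi_j|>t]\le(R/t)^p$ for all $t>0$, with $0<p<2$ fixed. The error is $O_p(\|A\|R\,(r^2/\varepsilon)^{1/p})$. The time is polynomial in $d$, $1/\varepsilon$, the condition number of $A$, and $\sup\|f\|/(\|A\|R)$.*

*(b) Suppose $\Pr[\xi_j\ne0]\le c\varepsilon/r^2$, and $|\xi_j|,\|f\|,\|A\|\le1$. Any error $\alpha>0$ is achieved in time polynomial in $d$, $1/\varepsilon$, $1/\alpha$ and $\|A^{-1}\|$.*

*Proof.* Replace $(A,\xi)$ by $(sA,\xi/s)$. In (a), integrating the tail gives $\mathbf E\min(\xi_j^2/s^2,1)\le\frac2{2-p}(R/s)^p$. Choose $s$ to make this bound equal to $q$. The two tail conditions of Definition 1 then hold once $L\ge d^{1/p}+O_p(1)$. In (b), every $s>0$ bounds the $q$-radius, so take $s=\alpha/C$. ■

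If the sources are not symmetric, the theorem applies to the difference of two independent samples and recovers the difference of their signals.

The map $\Phi$ can precede any method that needs only an approximation of the signal. For example, take a mixture of $k$ translates of the noise, with $p=1$ and $\|A\|\le1$. If the centers are $CRk^2/\varepsilon$ apart, then $\|\Phi(X)-\Phi(X')\|$ tells whether two samples share a component, except with probability $2\varepsilon$.

## 4. Limits on recovery

We first show that the level $q$ must decrease with $\varepsilon/r$. This holds even under a strong form of the slope condition of [10], so the median radius cannot be used here.

**Lemma 4.1** *Let $\varepsilon\le1/4$, $q=2\varepsilon/r$, and $d=nr$ with $n\ge2$. For every $M>0$ there are two instances of radius $1$ at level $q$, with the same law of $X$, such that every map errs by at least $M/4$ with probability more than $\varepsilon$ on one of them. In both instances, every $v\in A^{-1}V$ satisfies $\|v\|\ge\sqrt{d/r}\,\|v\|_\infty$.*

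*Proof.* Let $v_0,\dots,v_n\in\mathbb R^n$ be the unit vertices of a regular simplex centered at zero. Let $X$ consist of $r$ independent blocks $\frac12\sum_{i=0}^nv_i\xi_i$. The $\xi_i$ are independent, equal to $\pm M$ with probability $q/2$ each, and zero otherwise.

In the first instance, the term $i=0$ of each block is the signal and the others are noise. In the second, the term $i=1$ is the signal. Any $n$ of the $v_i$ form an invertible matrix of norm at most $\sqrt2$, so both instances have radius $1$. The slope condition holds because $\sum_iv_i=0$.

If any of the $2r$ distinguished variables is nonzero, the two signals differ by at least $M/2$. This has probability at least $1-e^{-4\varepsilon}>2\varepsilon$. ■

The dependence of the sample size on the range is also unavoidable.

**Lemma 4.2** *Let $r=1$, $\varepsilon\le1/20$, $d\ge1+1/q$, $t\ge1$ and $L\ge100t/\sqrt q$. Suppose an algorithm achieves error $t$, in the sense of Theorem 3.4, on all instances of radius $1$ at level $q$ and range $L$. Then it needs at least $L/(10t)$ samples.*

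*Proof.* Let $f$ be uniform on the segment from $-Le_1$ to $Le_1$. Let $\xi_1=0$, and let the other sources be as in Lemma 4.1 with $M=10t/\sqrt q$. Put $v=(0,1,\dots,1)/\sqrt{d-1}$, and compare $A=\frac12I$ with $A'=\frac12(I+e_1v^{\mathsf T})$.

The two noise vectors differ by $se_1$, where $s=\langle v,\xi\rangle/2$. We have $\mathbf Es^2=25t^2$ and $\mathbf Es^4\le4(\mathbf Es^2)^2$. The Paley–Zygmund inequality gives $\Pr[|s|>2t]\ge0.17$.

The two instances can be coupled so that their samples coincide, and their signals differ by $se_1$, except with probability $\mathbf E|s|/(2L)\le3t/L\le0.03$. Since $0.17-0.03>2\varepsilon$, no single map succeeds on both. With fewer than $L/(10t)$ samples, the two runs receive identical inputs with probability at least $0.7$. They therefore cannot both succeed with probability $0.9$. ■

## 5. Conclusions and Open Problems

The dimension-free and coordinate-free guarantee of PCA survives the loss of all moments, provided the noise is an invertible linear image of independent sources and the projection may be nonlinear. The basis need not be identifiable. It is enough to locate all but a few of the axes that carry excess variance.

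The right quantile level lies between the orders $\varepsilon/r^2$ and $\varepsilon/r$. Our loss comes from Lemma 2.2, which sets aside $O(r)$ pivot sets of size $O(r)$ each. It would be interesting to close this gap.

Lemma 4.2 shows that the sample size must grow with the size of the signal. It does not rule out a logarithmic dependence on the condition number and on the extreme quantiles of the noise. Our polynomial also has large degree, and a practical algorithm would need further ideas. Finally, we have used the independence of signal and noise throughout. Does the theorem extend to sources whose laws vary with the signal, as they vary between components in [10]?

## A. Unknown Axes: Decomposition Step

We prove Lemma 3.2. In this appendix, $O^*$ hides fixed powers of $dL/\kappa$. View $\hat T$ and $T=\sum_j\kappa_ju_j^{\otimes4}+T_V$ as symmetric operators on $\mathbb R^d\otimes\mathbb R^d$. Put $\Lambda=32d^2L^4/\kappa^2$ and $\lambda=1/(8L)$.

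A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $8$ in $x\in\mathbb R^d$. It satisfies $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}p^2\ge0$ and $\tilde{\mathbf E}(\|x\|^2-1)p=0$ whenever the degrees permit. Such functionals obey Cauchy–Schwarz and are bounded by $1$ in absolute value on monomials. They form the feasible set of a semidefinite program of polynomial size [5].

**Algorithm 2**

*Input:* The tensor $\hat T$.

*Output:* A matrix $B$ of approximate axes.

*Description:*

1. Write $Q=\tilde{\mathbf E}(x\otimes x)(x\otimes x)^{\mathsf T}$ and $\Omega=Q+\sqrt\delta I$. Maximize $\log\det\Omega$ to within $1$ over pseudo-expectations with $Q\preceq\Lambda(\hat T^2+\delta^2I)$. If there are none, return the empty matrix.
2. Draw a standard Gaussian $g\in\mathbb R^d\otimes\mathbb R^d$. Form
$$Q_g=\tilde{\mathbf E}\big[\langle g,x\otimes x\rangle(x\otimes x)(x\otimes x)^{\mathsf T}\big],\qquad C_g=\Omega^{-1/2}Q_g\Omega^{-1/2}.$$
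For each vector $v'$ in an orthonormal eigenbasis of $C_g$, view $\Omega^{1/2}v'$ as a $d\times d$ matrix and list a top left singular unit vector of it.
3. Keep the listed vectors $u$ with $(u\otimes u)(u\otimes u)^{\mathsf T}\preceq2\Lambda(\hat T^2+\delta^{2/5}I)$.
4. Start with $B$ empty, and repeat the following moves while either is possible. Add a kept vector whose distance from the span of $B$ exceeds $2\lambda$. Delete a column whose distance from the span of the other columns is less than $\lambda$.

*Proof of Lemma 3.2.* Let $u_1^*,\dots,u_d^*$ be the basis dual to the $u_j$. Apply Lemma 2.1 to $U^{-1}V$ to get a pivot set $J$ for all coordinates, and then a pivot set $J'$ for the coordinates outside $J$. These sets are used only in the analysis. Call $j$ *regular* if $j\notin J\cup J'$, and a *target* if also $|\kappa_j|\ge\kappa$. For regular $j$, the vectors
$$y_j=u_j^*-\sum_{l\in J}c_{jl}u_l^*,\qquad y_j'=u_j^*-\sum_{l\in J'}c'_{jl}u_l^*$$
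are orthogonal to $V$ and have norm at most $2L\sqrt d$.

Call $(l,y)$ a *null pair* if $y$ is one of these vectors and $y\perp u_l$. For a null pair, $T(u_l^*\otimes y)=0$. Since $J$ and $J'$ are disjoint, for every $l\ne j$ at least one of $(l,y_j)$ and $(l,y_j')$ is null.

*Every target is listed.* Fix a target $j$, and put $\pi=y_j\otimes y_j'$ and $s=u_j\otimes u_j$. Then $T\pi=\kappa_js$ and $\langle\pi,s\rangle=1$. For every $z$,
$$|\langle s,z\rangle|\le\|\pi\|\,(\|\hat Tz\|+\delta\|z\|)/\kappa .$$
So evaluation at $u_j$ is feasible in step 1. Mix it into the computed solution with weight $t=1/(2d^2)$. This multiplies $\det\Omega$ by at least $\frac12(1+t\,s^{\mathsf T}\Omega^{-1}s)$. Near-optimality gives
$$s^{\mathsf T}\Omega^{-1}s=O(d^2).\tag{8}$$

Write $x_l=\langle u_l^*,x\rangle$ and $\pi(x)=\langle y_j,x\rangle\langle y_j',x\rangle$. For each null pair, the constraint in step 1 gives $\tilde{\mathbf E}(x_l\langle y,x\rangle)^2=O^*(\delta^2)$. For $l\ne j$, the cubic $x_l\pi(x)$ is divisible by one of these quadratics. By Cauchy–Schwarz, $\tilde{\mathbf E}[\pi(x)x_lp(x)]=O^*(\delta)$ for every $p$ of degree at most $3$ with coefficients $O^*(1)$.

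Now let $p$ be a form of degree $k\in\{2,4\}$ with coefficients $O^*(1)$. Expanding it in the variables $x_l$ gives
$$\tilde{\mathbf E}[\pi(x)p(x)]=p(u_j)\,\tilde{\mathbf E}[\pi(x)x_j^k]+O^*(\delta).$$
The case $p=\|x\|^k$ shows that the last pseudo-expectation is $\alpha+O^*(\delta)$, where $\alpha=\tilde{\mathbf E}\pi(x)$. Therefore
$$\Omega\pi=\alpha s+O^*(\sqrt\delta),\qquad Q_g\pi=\alpha\langle g,s\rangle s+O^*(\delta),\qquad Q_\pi=\alpha ss^{\mathsf T}+O^*(\delta).\tag{9}$$
Here we assume $\|g\|\le20d$, which fails with probability at most $1/400$. Since $1\le(s^{\mathsf T}\Omega^{-1}s)(\pi^{\mathsf T}\Omega\pi)$, equations (8) and (9) give $\alpha\ge c/d^2$.

Let $v=\Omega^{1/2}\pi$, so that $\|v\|^2=\alpha+O^*(\sqrt\delta)$. As $\|\Omega^{-1/2}\|\le\delta^{-1/4}$, (9) gives $v=\alpha\Omega^{-1/2}s+O^*(\delta^{1/4})$, and then
$$C_gv=\langle g,s\rangle v+O^*(\delta^{1/4}),\qquad C_\pi=vv^{\mathsf T}/\alpha+O^*(\delta^{1/4}).$$
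Write $g=g_0+\gamma\pi/\|\pi\|$ with $g_0\perp\pi$, and let $P$ project onto $v^\perp$. The matrix $C_g$ is symmetric and linear in $g$, so
$$C_g=\langle g,s\rangle\frac{vv^{\mathsf T}}{\|v\|^2}+PC_{g_0}P+O^*(\delta^{1/4}).$$

Given $g_0$, the number $\langle g,s\rangle$ is Gaussian with standard deviation $1/\|\pi\|$. Except with probability $1/(200d)$, it is at distance at least $1/(400d^3\|\pi\|)$ from every eigenvalue of $PC_{g_0}P$. A perturbation of norm $\eta$ moves the eigenvector of an eigenvalue with gap $\Gamma>4\eta$ by $O(\eta/\Gamma)$, by the Davis–Kahan theorem. So some $v'$ in step 2 is within $O^*(\delta^{1/4})$ of $\pm v/\|v\|$.

For this vector, $\Omega^{1/2}v'=\pm\sqrt\alpha\,s+O^*(\delta^{1/4})$. The listed vector is thus within $O^*(\delta^{1/4})$ of $\pm u_j$. It passes step 3, because $ss^{\mathsf T}\preceq\Lambda(\hat T^2+\delta^2I)$ and $O^*(\delta^{1/2})\le\delta^{2/5}$. By a union bound, this holds for all targets with probability $0.99$.

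*Every kept vector is near an axis or near a small subspace.* Let $V^+=V+\mathrm{span}\{u_l:l\in J\cup J'\}$, which has dimension at most $3r$. Put $\theta=\delta^{1/10}$. By step 3, a kept vector $u$ satisfies $\langle u_l^*,u\rangle\langle y,u\rangle=O^*(\theta^2)$ for every null pair.

Suppose $|\langle y_j,u\rangle|\le\theta$ for all regular $j$. Subtract from $u$ a vector of $V$ with the same $J$-coordinates in the basis $U$. The regular coordinates of the difference are the numbers $\langle y_j,u\rangle$. So $u$ is within $O^*(\theta)$ of $V^+$. The same holds if all the $|\langle y_j',u\rangle|$ are at most $\theta$.

Otherwise $|\langle y_j,u\rangle|>\theta$ and $|\langle y_i',u\rangle|>\theta$ for some regular $j$ and $i$. Then $\langle u_l^*,u\rangle=O^*(\theta)$ for all $l$ outside $(J\cup\{j\})\cap(J'\cup\{i\})\subseteq\{j\}$. So $u$ is within $O^*(\theta)$ of $\pm u_j$. In every case the distance is at most $\nu$, by the assumption on $\delta$.

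*The selection.* Consider the volume spanned by the $n$ columns of $B$, divided by $(3\lambda/2)^n$. Each move in step 4 multiplies this quantity by at least $4/3$. It starts at $1$ and never exceeds $\lambda^{-d}$, so there are $O(d\log L)$ moves.

At the end, each row of the pseudoinverse of $B$ has norm at most $1/\lambda$. This proves (a). Since $\sqrt d\,\nu<\lambda/\sqrt d$, no two columns are within $\nu$ of the same axis, and at most $3r$ columns are within $\nu$ of $V^+$. This proves (b).

Suppose $k$ targets are not represented in $B$, and choose a kept vector near each. Together with the columns of $B$ that are near axes, these vectors form a matrix with least singular value at least $1/(2L)$. The $k$ vectors retain this bound after those columns are projected out. Projecting out the at most $3r$ remaining columns leaves them with total squared length at least $(k-3r)/(4L^2)$.

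Since step 4 has stopped, each of the $k$ vectors now has length at most $2\lambda=1/(4L)$. Hence $k-3r\le k/4$, that is, $k\le4r$. At most $2r$ indices are not regular, and (c) follows. ■
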